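# Hard-edge universality in the supersymmetric SYK model down to interaction order $\sqrt N\log^2N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Liu, Xin and Zhou proposed that the Hamiltonian $H=Q^2$ of the $\mathcal N=1$ supersymmetric Sachdev-Ye-Kitaev (SYK) model behaves as a Wishart-Laguerre matrix, in a class determined by $N \bmod 8$. We prove this for any fixed number of lowest levels, in all four Altland-Zirnbauer classes that occur. We assume that $N$ is even, the couplings are Gaussian, and the odd order $q$ of the supercharge satisfies $\min(q,N-q)\ge\sqrt N\log^2N$. Up to the logarithmic factor, this is the whole range in which $H$ has the Marchenko-Pastur density. In this range we also obtain the limiting law of the supersymmetry-breaking ground state energy. Fixed $q$ and the double-scaled regime are not covered.

## 1 Introduction

Symmetry tells us which random matrix ensemble could describe a chaotic Hamiltonian [1]. It does not tell us that the ensemble does describe it. For the SYK model the difference is serious, because a matrix of size $2^{N/2}$ is built from only $\binom Nq$ random numbers.

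In the $\mathcal N=1$ model of Fu, Gaiotto, Maldacena and Sachdev [2], the Hamiltonian is the square of a random supercharge. Li, Liu, Xin and Zhou [3] identified the symmetry class of the cubic supercharge. They proposed a Wishart-Laguerre law for $H$, with the Marchenko-Pastur density. Kanazawa and Wettig [4] extended the classification to all odd $q$ and tested the lowest levels numerically. These levels distinguish all four classes, and the first one measures the breaking of supersymmetry.

Rigorous work has addressed coarser questions. Feng, Tian and Wei [5] found the global density. For $q\le N/2$, it is the semicircle for $Q$, and hence Marchenko-Pastur for $H$, exactly when $q^2/N\to\infty$. For even $q$, the spectral edge was located in [6, 7]. Benigni and Cipolloni [8] proved a local law for even $q\ll\sqrt N$ on scales polynomial in $1/N$, whereas the level spacing is exponentially small. Hard-edge universality is known for matrices with independent or weakly correlated entries [9, 10]. Intrinsic freeness [11] applies to general Gaussian matrices but does not resolve individual levels.

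Here we reach individual levels for $q\ge\sqrt N\log^2N$. At the lower end of this range, the number of couplings is smaller than every power of the matrix size.

We zoom in on zero energy one dyadic scale at a time. The main observation is that the self-energy is almost a polynomial of low degree in the noise at the current scale, although the resolvent is not. The self-energy therefore hardly reacts when a small part of that noise is resampled, and this prevents errors from accumulating. At the last scale, the noise seen by the low-lying states has become a Gaussian matrix of the right class.

Section 2 defines the model and states the theorem. Section 3 formulates the estimates carried from scale to scale. Section 4 proves two lemmas on a single step, and Section 5 closes the induction. Section 6 proves the theorem and Section 7 concludes. The appendices contain two Gaussian inequalities and the relaxation of the eigenvalue distribution.

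## 2 The model and its random matrix classification

### 2.1 The $\mathcal N=1$ model

Let $N$ be even, $D=2^{N/2}$ and $\tau=D^{-1}\mathrm{Tr}$. Take Majorana matrices with $\{\psi^i,\psi^j\}=2\delta_{ij}$. For $K\subset[N]$, let $\Psi_K$ be the ordered product of the $\psi^i$, $i\in K$, multiplied by $i^{|K|(|K|-1)/2}$. These Hermitian matrices are an orthonormal basis for $\tau$, and $\Gamma=\Psi_{[N]}$ is the fermion parity up to sign. For odd $q$ put $M=\binom Nq$ and
$$Q=\sum_{|I|=q}g_IA_I,\qquad A_I=M^{-1/2}\Psi_I,\qquad H=Q^2,$$
with independent standard Gaussians $g_I$.

### 2.2 Symmetry classes

There is an antiunitary $T$ that commutes with $\Psi_K$ for $|K|\equiv q$ and anticommutes with it for $|K|\equiv q+2 \pmod 4$. Let $\mathfrak p$ be the real space of Hermitian matrices that commute with $T$ and anticommute with $\Gamma$. It contains $Q$. Its Gaussian ensemble is
$$V=\frac2D\sum_{|K|\equiv q\ (4)}g_K\Psi_K .$$
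The classes and their exponents are as follows [1, 3, 4].

| $N \bmod 8$ | $q\equiv3 \pmod 4$ | $(\alpha,\beta)$ | $q\equiv1\pmod 4$ | $(\alpha,\beta)$ |
|---|---|---|---|---|
| 0 | BDI | (0,1) | BDI | (0,1) |
| 2 | DIII | (1,4) | CI | (1,1) |
| 4 | CII | (3,4) | CII | (3,4) |
| 6 | CI | (1,1) | DIII | (1,4) |

Symmetry groups the eigenvalues of $H$ into multiplets of size $2\sqrt\beta$. Let $E_1\le E_2\le\cdots$ list each multiplet once.

Consider the density on $0<x_1<\dots<x_n$ proportional to
$$\prod_ix_i^\alpha e^{-\beta x_i^2/8n}\prod_{i<j}(x_j^2-x_i^2)^\beta. \tag{2.1}$$
The squares $x_i^2$ form a Laguerre ensemble. As $n\to\infty$, any fixed number of smallest points converge jointly in law [12]. We call the limits $\xi_1<\xi_2<\cdots$.

### 2.3 The result

**Theorem 1.** *Let $N\to\infty$ through even integers and let $q=q(N)$ be odd, with $N\bmod 8$ and $q\bmod 4$ fixed. Assume $\min(q,N-q)\ge\sqrt N\log^2N$. Then for every fixed $r$,*
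$$\frac{2^N}{\beta}(E_1,\dots,E_r)\ \Longrightarrow\ (\xi_1^2,\dots,\xi_r^2).$$

Under these assumptions the ground state energy is of order $2^{-N}$, and
$$\mathbb P(2^NE_1>x)\to\begin{cases}e^{-x/8},&N\equiv2,6\pmod 8,\\ e^{-x/8-\sqrt x/2},&N\equiv0\pmod 8.\end{cases}$$
The first formula follows by shifting the variables $x_i^2$ in (2.1). The second is Edelman's law [13].

The matrix $i\Gamma Q$ is a supercharge of order $N-q$ with the same square. We therefore assume $q\le N/2$ from now on.

## 3 Estimates on all scales

### 3.1 Notation

The operator, Hilbert-Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. Maps on matrices are regarded as operators on Hilbert-Schmidt space.

Put $X^t=TX^*T^{-1}$. The map $u\otimes v\mapsto u(Tv)^*$ identifies $\mathbb C^D\otimes\mathbb C^D$ with the matrices, and $A\otimes B$ with $X\mapsto AXB^t$. Functions of elements of $\mathfrak p$ satisfy $X^t=X$. We call tensor factors *legs* and write $\mathrm{Tr}_j$ for the partial trace over leg $j$. Define
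$$S[X]=\sum_IA_IXA_I,\qquad \mathcal C=\sum_I|A_I\rangle\langle A_I|,\qquad S_0[X]=\tau(X)-\Gamma\,\tau(\Gamma X).$$
Let $S_V$ and $\mathcal C_V$ be the analogues of $S$ and $\mathcal C$ for $V$. Then $\mathcal C_V$ is $4/D$ times the projection onto the span of $\mathfrak p$. Completeness of the $\Psi_K$ gives $\|(S_V-S_0)[X]\|\le2\|X\|/D$, and likewise for $\|\cdot\|_2$.

We have $S[\Psi_K]=\kappa_K\Psi_K$, where
$$|\kappa_K|\le e^{-q|K|_*/16N},\qquad |K|_*=\min(|K|,N-|K|). \tag{3.1}$$
To see this, note that $|\kappa_K|=|\mathbb E(-1)^{|I\cap K|}|$ depends only on the two sizes $q$ and $|K|_*$. Call them $a\le a'$. Fix the smaller set, let the larger be random, and pair each point of the fixed set with its own point outside that set. If the random set splits a pair, exchanging the first such pair reverses the sign. Each of the first $\lceil a/4\rceil$ pairs is split with conditional probability at least $a'/4N$. This proves (3.1). A similar pairing appears in [7].

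Write $G_y=(Q-iy)^{-1}$, and for $y>0$
$$J_y=\operatorname{Im}G_y,\quad R_y=|G_y|^{1/2},\quad \omega_y=\sqrt y\,R_y,\quad \mathcal R_y=R_y\otimes R_y,\quad \tilde S_y=y\,\mathcal R_yS\,\mathcal R_y .$$
We display the argument when it is not $Q$. The weight $\omega_y\le1$ increases with $y$. Also $\mathrm{Tr}\,\Gamma f(Q)=0$ for every $f$, since the parity sectors have equal dimension.

Let $\Pi_y$ project onto $\mathcal V_y=\operatorname{span}(R_y^2,\Gamma R_y^2)$, and put
$$\mathcal K_y=(1-\Pi_y)\tilde S_y(1-\Pi_y),\qquad\lambda(y)=\|\mathcal K_y\|.$$
Let $m_y$ be the Stieltjes transform of the semicircle law at $iy$. Thus $m_y=i+O(y)$ for $y>0$.

With a large absolute constant $C_0$, our parameters are
$$b=N^{\log\log N},\quad B=b^{C_0},\quad\delta=B^{-1/9},\quad\eta_0=B^{-2},\quad \ell=q/10^4,\quad\gamma(y)=e^{-q/2}+(Dy)^{-3/2}.$$

**Proposition 2.** *Let $\eta=2^{-j}\eta_0$ with $D\eta\ge e^{\ell/2}$. Outside an event of probability $p_j=e^{CjN^2-N^4}$,*
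$$\|\omega_{By}(S[G_y]-m_y)\omega_{By}\|+|\tau G_y-m_y|\le(1+j/N)\delta,\qquad\eta\le y\le2, \tag{H1}$$
$$\|\mathcal C^{1/2}(J_y\otimes J_{y'})\mathcal C^{1/2}\|\le(1+j/N)D\gamma(\eta),\qquad\eta\le y,y'\le2, \tag{H2}$$
$$\lambda(y)\le y^{1/8}+\gamma(y)^{1/4},\qquad\eta\le y\le1/B. \tag{H3}$$

We prove this by induction on $j\le N$. In step $j$, the notation $X\prec Y$ means $X\le N^CY$ outside probability $e^{CN^2}p_j$, for numbers or positive matrices.

Our random variables are bounded by $e^{CN^2}(1+|g|)^{CN}$, where $g$ collects the Gaussians involved. By Markov's inequality, bounds $X\prec x$ with deterministic $x\ge e^{-N^2}$ therefore survive conditional expectations and averages over parameters. Uniformity in $y$ follows from a net of $D^C$ points. These operations are nested a bounded number of times in each step, which gives the stated $p_j$.

### 3.2 The first scale

Since $\|\mathcal C\|=D/M\le2^{-q}D$, (H2) is immediate at $\eta_0$.

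For (H1) we use creation and annihilation operators, following [6, 7]. Let $\mathcal E$ be $1/M$ times the matrix of commutation signs of the $\Psi_I$, and put $\varepsilon=\|\mathcal E\|$. Then $(\mathcal E^2)_{IK}=\kappa_{I\triangle K}/M$. For random $q$-sets, $|I\triangle K|_*\ge q/2$ outside probability $e^{-cq}$. Hence
$$\varepsilon^4\le\mathrm{Tr}\,\mathcal E^4\le e^{-cq^2/N},$$
which is smaller than every power of $1/B$.

On $\mathbb C^D$-valued Gaussian $L^2$, write $Q=a+a^*$ with $a=\sum A_I\partial_I$. Then
$$aa^*-1=\sum_{I,K}\mathcal E_{IK}\Psi_K\Psi_I\,\partial_K^*\partial_I,\qquad S[a^*a]=\sum_{I,K}(\mathcal E^2)_{IK}\Psi_K\Psi_I\,\partial_K^*\partial_I .$$
On polynomials of degree at most $r=B^{20}$, these have norms at most $r\varepsilon$ and $r\varepsilon^2$.

Let $U_0=1$, $U_1=Q$ and $U_{d+1}=QU_d-U_{d-1}$. The sums $\sum_j(a^*)^ja^{d-j}$ satisfy this recursion up to terms containing $aa^*-1$. They therefore differ from $U_d$ by $O(d^4r\varepsilon)$ on degrees at most $r-d$. For $d\ge1$, each summand begins with $a^*$ or ends with $a$. Cauchy-Schwarz and the bound on $S[a^*a]$ show that $S[U_d\Psi_K]$ has norm at most $B^C\varepsilon$ on these degrees.

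Trace moments of order $B^{10}$ turn these into bounds on the random matrices. Outside probability $e^{-B}$, we get $\|Q\|\le2+\eta_0^3$ and $\|S[U_d\Psi_K]\|\le B^C\varepsilon$ for $1\le d\le B^3$. The series $G_y=m_y\sum_d(-m_y)^dU_d$ now gives
$$\|S[(G_y-m_y)\Psi_K]\|\le B^{-100}\qquad(\eta_0\le|y|\le2,\ \text{all }K). \tag{3.2}$$
The case $K=\emptyset$ proves (H1), because $S$ preserves the trace.

For (H3), put $\hat J_y=\sum_{l\ge0,\ 2^ly\le1}J_{2^ly}$. This matrix is comparable to $|G_y|$ within a factor $C(1+\|Q\|)^2$. Take $d=\lfloor q/(20\log N)\rfloor$. By (3.1),
$$\lambda(y)\le y^{-1}e^{-qd/16N}+Cy\,\big\|[\tau(\Psi_K\hat J_y\Psi_{K'}\hat J_y)]_{1\le|K|_*,|K'|_*\le d}\big\|.$$
The last matrix has size at most $e^{q/10}$. Its entries are $B^CM^{-1/2}$-Lipschitz in $g$, so Gaussian concentration lets us replace it by its mean. The mean is diagonal, because conjugation by any monomial preserves the law of $Q$.

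For $x=\mathbb E\tau(G_{y_1}\Psi_KG_{y_2}\Psi_K)$, integration by parts and (3.2) give $x=m_{y_1}m_{y_2}(1+\kappa_Kx)+o(1)$. Thus $|x|\le CN$ and $\lambda(y)\le N^Cy$, which proves (H3).

### 3.3 Consequences of the hypotheses

Assume (H1)–(H3) at scale $\eta$, and write $\gamma=\gamma(\eta)$. For $\eta\le t\le t'\le B\eta$, decompose
$$Q=Q_0+\sqrt t\,W,\qquad Q_0=Q'+\sqrt{t'-t}\,W'. \tag{3.3}$$
Here $W$, $W'$ and $Q'/\sqrt{1-t'}$ are independent copies of $Q$. By scaling, the hypotheses also hold for $Q_0$ and $Q'$, with negligible changes.

**Lemma 3.** *For each of $Q,Q_0,Q'$ and for $\eta/2\le y\le1$,*
$$\begin{gathered}\|\omega_{By}S[|G_y|]\omega_{By}\|\prec1,\qquad \tau|G_y|\prec1,\qquad\tau(|G_y|S[|G_y|])\prec1,\\ \|R_y^2\|_2^2\asymp D/y,\qquad\|\mathcal R_y\mathcal C\mathcal R_y\|\prec D\gamma.\end{gathered} \tag{3.4}$$
*Moreover $\|\tilde S_y[1]\|\prec1$, and $\|\sqrt yR_yWR_y\|\prec1$ for an independent copy $W$. For $\eta\le y\le1/2B$,*
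$$\tilde S_y=\mathcal K_y+\sum_{a=1}^4|u_a\rangle\langle v_a|,\qquad\|\tilde S_y-y\mathcal R_yS_0\mathcal R_y\|\prec\delta^{1/2}. \tag{3.5}$$
*The $u_a,v_a$ are Hermitian, with Hilbert-Schmidt norms $\prec1$ and operator norms $\prec(Dy)^{-1/2}$. Finally,*
$$|G_y(Q)|\prec|G_y(Q_0)|\prec|G_y(Q)|\qquad(y\ge t), \tag{3.6}$$
*and likewise for $Q'$ when $y\ge t'$.*

*Proof.* We have $\|Q\|\prec1$, so $|G_y|\prec\hat J_y$. Summing (H1) and (H2) over dyadic scales gives (3.4). For its third bound, use
$$\mathrm{Tr}\,J_yS[J_{y'}]\le\|\omega_yS[J_{y'}]\omega_y\|\,\mathrm{Tr}|G_y|\qquad(y\le y').$$
The matrix $\tilde S_y[1]=\omega_yS[|G_y|]\omega_y$ is the variance of $\sqrt yR_yWR_y$, so (A.1) applies.

The number $\|\tilde S_y[1]\|$ bounds $\tilde S_y$ in both operator and Hilbert-Schmidt norm. Unit vectors of $\mathcal V_y$ have operator norm $O((Dy)^{-1/2})$. This gives the first part of (3.5).

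The difference in the second part is at most $\lambda(y)\le\delta$ when compressed to $\mathcal V_y^\perp$. It maps $R_y^2$ to $R_y(S[J_y]-\tau J_y)R_y$, which has operator norm $O(\delta/y)$ and trace norm $\prec D$. Its Hilbert-Schmidt norm is therefore $\prec(\delta D/y)^{1/2}$. The same holds for $\Gamma R_y^2$.

For (3.6) we use a general fact. Suppose $\|X\|,\|\Delta\|\prec1$ and $\|R_y(X)\Delta R_y(X)\|\prec\sqrt{t/y}$ for all $y\ge t$. For $y\ge N^Ct$, a Neumann series gives $J_y(X+\Delta)\le2|G_y(X)|$. Summing over dyadic $y$ yields
$$|G_t(X+\Delta)|\prec|G_t(X)|. \tag{3.7}$$
This gives one direction of (3.6). The other follows because $(Q,Q_0/\sqrt{1-t})$ is an exchangeable pair. ∎

## 4 The effect of resampling the noise

### 4.1 Thin observables are frozen

Let $F$ be a linear map depending only on $Q'$, between spaces of dimension at most $D^C$. With $|y|,|y'|\ge\eta/2$, consider observables of one of the two forms
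$$F(G_y\otimes1)F^*\qquad\text{or}\qquad F(G_y\otimes G_{y'})F^*.$$
Put $\tilde F=F(R_\eta\otimes1)$ or $\tilde F=F\mathcal R_\eta$ respectively, and let $\Theta=\tilde F^*\tilde F$. We call $F$ *thin* if, for some fixed $c,C>0$,
$$\|\Theta\|\prec B^C,\qquad\|\mathrm{Tr}_j\,\Theta^2\|\prec e^{-cq}D\eta$$
for each leg $j$ that carries a resolvent.

**Lemma 4.** *Let $F$ be thin, and let $\Phi$ be a sum of at most $N^C$ such observables with bounded coefficients. If $\|\Phi\|\prec x$ with $x\ge1$, then*
$$\|\Phi-\mathbb E_W\Phi\|\prec x\sqrt{t/t'}.$$

*Proof.* Put $k=\lfloor q/(\log N)^{3/2}\rfloor$. The assumption on $q$ gives
$$k\gg(N/q)\log^2N,\qquad (NB)^{Ck}=e^{o(q)}. \tag{4.1}$$
Regard $\Phi$ as a function of the Gaussian vector defining $(Q-Q')/\sqrt{t'}$. By Lemma 8 in Appendix A, it suffices to show that its $k$-th derivative in $k$ independent Gaussian directions is $\prec e^{-c'q}$.

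This derivative is a sum of $e^{o(q)}$ terms $\tilde F(X\otimes Y)\tilde F^*$, with coefficients $e^{o(q)}$. Here $X$ and $Y$ are words in independent letters $\tilde W_i=\sqrt\eta R_\eta W_iR_\eta$, separated by matrices of norm at most 2. One of the words, say $X$, has at least $k/2$ letters.

Condition on $Q'$, $Q$ and $Y$, and apply Lemma 7. Absorb the letters that are not averaged there into the separating matrices, at a cost $N^{Ck}$. It remains to prove that
$$\mathbb E\,\big\|\tilde F(U_r\tilde W_rU_{r-1}\cdots\tilde W_1U_0\otimes1)\zeta\big\|^2\le N^{Cr}\big(\|\mathrm{Tr}_1\Theta^2\|/D\eta\big)^{1/2} \tag{4.2}$$
for $k/4\le r\le k$, fixed contractions $U_i$ and a unit vector $\zeta$.

Let $\rho_0=\zeta\zeta^*$ and $\sigma=\mathrm{Tr}_1\rho_0$. Let $\rho_i$ be the averaged positive matrix after $i$ letters. Each letter applies $\tilde S_\eta\otimes\mathrm{id}$, so $\mathrm{Tr}_1\rho_i\le N^{Ci}\sigma$. We measure the spreading of $\rho_i$ by the conditional collision norm used in decoupling theory [14]:
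$$x_i=N^{-Ci}\sqrt{D\eta}\,\big\|(1\otimes\sigma^{-1/4})\rho_i(1\otimes\sigma^{-1/4})\big\|_2 .$$
The inverse is taken on the support of $\sigma$. We have $x_0\le D$, and the $U_i$ do not increase this norm.

For Hermitian $v$, we have $\pm\mathrm{Tr}_1(v\rho_i)\le\|v\|N^{Ci}\sigma$. A rank-one term $|u\rangle\langle v|$ of $\tilde S_\eta$ therefore contributes at most $N^{-C}\sqrt{D\eta}\|u\|_2\|v\|$ to $x_{i+1}$. Apply this first to (3.5), and then to the splitting of $S$ into $|K|_*\le d$ and $|K|_*>d$. For $C$ large enough and every $d\ge1$, we obtain
$$x_{i+1}\le\lambda(\eta)x_i+1,\qquad x_{i+1}\le\eta^{-1}\big(e^{-qd/16N}x_i+N^{2d}\big). \tag{4.3}$$

If $\lambda(\eta)\le2\gamma^{1/4}\le e^{-cq}$, the first inequality gives $x_i\le2$ after $CN/q$ letters.

Otherwise $\lambda(\eta)\le2\eta^{1/8}$. Use the second inequality with $d=\lfloor\log x_i/(4\log N)\rfloor$. It multiplies $\log x_i$ by at most $1-q/(160N\log N)$, as long as
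$$\log x_i\ge10^3(N/q)\log N\,\log(1/\eta).$$
This threshold is reached within $C(N/q)\log^2N$ letters. The first inequality then gives $x_i\le2$ after $C(N/q)\log N$ more.

In both cases $x_r\le2$, by (4.1). The left side of (4.2) is $\mathrm{Tr}\,\Theta\rho_r$. Cauchy-Schwarz and
$$\|\sigma^{1/4}\Theta\sigma^{1/4}\|_2^2\le\mathrm{Tr}\,\sigma\Theta^2\le\|\mathrm{Tr}_1\Theta^2\|$$
now prove (4.2). ∎

### 4.2 Averages of several resolvents

In this subsection $R=R_t(Q_0)$, $\mathcal V=\mathcal V_t(Q_0)$, $\tilde G=R^{-1}GR^{-1}$ and $\tilde J=R^{-1}JR^{-1}$. Let $\Pi^{(2)}$ project onto $\mathcal V$. On four legs, let $\Pi^{(4)}$ project onto the span of all $v\otimes v'$ with $v,v'\in\mathcal V$, over the three pairings of the legs.

**Lemma 5.** *Assume also that (H1) holds down to $\eta/2$. Let $r\le4$ and $\eta/2\le y_j\le t\le b\eta$. Then*
$$\mathbb E_W\bigotimes_{j=1}^r\tilde J_{y_j}=\sum_\pi\ \bigotimes_{j\text{ unpaired}}\tilde J_{t+y_j}(Q_0)\bigotimes_{\{j,l\}\in\pi}\Xi_{jl}+O_\prec(b^{-1}), \tag{4.4}$$
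*where $\pi$ runs over partial pairings. With $s=(y_j+y_l)/t$,*
$$\Xi_{jl}=\Xi_*+s^{-1}\sum_{a=1}^4|u_a\rangle\langle u_a'|+O(s). \tag{4.5}$$
*Here $\Xi_*$ is bounded and independent of the $y_j$. The vectors $u_a,u_a'$ are bounded and lie within $O(s)$ of $\mathcal V$. Consequently, for $r=2,4$ and $\eta/2\le y\le t$,*
$$\mathbb E_W(R^{-1}|G_y|R^{-1})^{\otimes r}\prec(t/y)^{r/2-1}\big(1+(t/y)\Pi^{(r)}\big). \tag{4.6}$$

*Proof.* We treat products of $\tilde G_j=\tilde G_{y_j}$, with $y_j$ of either sign. By (3.6), $\|\tilde G_j\|\prec b$. Put
$$L_j=(Q_0-iy_j-it\operatorname{sgn}y_j)^{-1},\qquad \tilde L_j=R^{-1}L_jR^{-1}.$$
Substitute $G_1=L_1-L_1(\sqrt tW+it\operatorname{sgn}y_1)G_1$ on the first leg and integrate by parts. By (H1), the derivative of $G_1$ cancels the term $it\operatorname{sgn}y_1$, up to $O_\prec(\delta b^C)$. This proves the case $r=1$, with that error.

The derivative of leg $j$ contributes
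$$\tilde L_1\,\mathbb E_W\Big[\tilde G_j\,\tilde S_t(Q_0)\,\tilde G_1\tilde G_j\prod_{l\ne1,j}\tilde G_l\Big].$$
Each factor acts on its own leg, and $\tilde S_t$ acts on legs $1$ and $j$. By (3.5), at a cost $\delta^{1/2}b^C$ we may replace $\tilde S_t$ by
$$\frac tD\big(|R^2\rangle\langle R^2|-|\Gamma R^2\rangle\langle\Gamma R^2|\big).$$
On legs $1,j$ this leaves terms $\pm|\phi\rangle\langle\chi^*|$, where
$$\phi=\sqrt{t/D}\;vR^2\tilde G_j,\qquad\chi=\sqrt{t/D}\;\tilde G_jvR^2\tilde G_1,\qquad v\in\{1,\Gamma\}.$$

These vectors have norm $\prec b^2$. By the Gaussian Poincaré inequality and the last bound of (3.4), their covariance operators have norm $\prec b^C\gamma$. Testing against unit vectors and using Cauchy-Schwarz, we may replace $\phi$ and $\chi$ by their means at a cost $b^C\gamma^{1/2}$.

The mean of $\phi$ is given by the case $r=1$. For $\chi$, use $G_y\Gamma=-\Gamma G_{-y}$ and the resolvent identity. If the two spectral parameters are closer than $\delta^{1/2}\eta$, first move them that far apart. This gives
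$$R^{-1}\mathbb E_W[G_jvG_1]R^{-1}=c_v\,R^{-1}L_jvL_1R^{-1}+O_\prec(\delta^{1/2}b^C/t).$$
The error also has trace norm $\prec b^CD$. It therefore changes $\chi$ by $O_\prec(\delta^{1/4}b^C)$ in Hilbert-Schmidt norm.

For one of the two choices of $v$, the coefficient is $c_v=1$. For the other, $c_v=1+2/s$ and $L_jvL_1=\pm vR^4(1+O(s))$, where $s=(|y_1|+|y_j|)/t$. Induction on $r$, followed by taking imaginary parts on each leg, gives (4.4) and (4.5). All powers of $b$ in the errors are absolute, so a large $C_0$ makes the total error $\prec b^{-1}$.

For (4.6), use
$$|G_y|\le C\sum_{l\ge0,\ 2^ly\le t}J_{2^ly}+C|G_t|,\qquad |G_t|\prec R^2 .$$
By (4.5), each $\Xi_{jl}$ is an operator of norm $O(1/s)$ supported on $\mathcal V$, plus $O(1)$. ∎

## 5 The induction step

Fix $y\in[\eta/2,\eta]$. We extend the three hypotheses to $y$ in order. The first extension does not use Lemma 5.

### 5.1 The self-energy

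Take $t'=B\eta$ and $t=B^{1/4}\eta$. Write $R=R_t(Q_0)$ and $L=G_t(Q_0)=RUR$, where $U$ is unitary. Put $n=Dt$, $\omega=\omega_{t'}(Q_0)$ and $\|X\|_\omega=\|\omega X\omega\|$.

*Freezing.* The row $F=(\omega_{t'}(Q')A_I)_I$ produces the observable $\omega_{t'}(Q')S[G_y]\omega_{t'}(Q')$. Lemma 3 gives $\|\Theta\|\prec1$ and $\|\mathrm{Tr}_1\Theta\|\prec t'D\gamma$. The functional $F=D^{-1/2}\langle1|$ produces $\tau G_y$, with $\|\Theta\|\prec1$ and $\|\mathrm{Tr}_1\Theta\|\le1/D\eta$. Both maps are thin, and both observables are $\prec1$. With $\Lambda_y=\mathbb E_WS[G_y]$, Lemma 4 gives
$$\|S[G_y]-\Lambda_y\|_\omega+|\tau G_y-\mathbb E_W\tau G_y|\prec B^{-3/8}. \tag{5.1}$$
In particular $\|\Lambda_\eta-i\|_\omega\prec\delta$.

*The equation.* Integration by parts gives
$$(Q_0-iy-t\Lambda_y)\,\mathbb E_WG_y=1+t\,\mathbb E_W[(S[G_y]-\Lambda_y)G_y].$$
After conjugation by $R$, the last term is $O_\prec(B^{-3/8}t/\eta)=O_\prec(B^{-1/8})$. Put
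$$Y=R^{-1}\mathbb E_W[G_y-G_\eta]R^{-1},\qquad X=\Lambda_y-\Lambda_\eta=S[RYR],\qquad Z=tRXR.$$
As long as $\|X\|_\omega\le\delta$, we can invert the equations at $y$ and $\eta$ and subtract them. The result is
$$Y=UZU+\Delta,\qquad\|\Delta\|\prec B^{-1/8}+\delta\|X\|_\omega. \tag{5.2}$$
We claim that, with $\mu=\tau(R^2Y)$,
$$\|X\|_\omega+|\mu|\prec\|\Delta\|. \tag{5.3}$$

*Stability in Hilbert-Schmidt norm.* We have $Z=\tilde S_t[Y]$, with $\tilde S_t$ taken at $Q_0$, and $\tau(\Gamma R^2Y)=0$. Lemma 3 gives
$$\|\tilde S_t[\Delta]\|_2\le\|\Delta\|\,\|\tilde S_t[1]\|_2\prec\sqrt n\|\Delta\|,$$
and the same final bound holds with $S_0$ in place of $S$. Thus (3.5) and (5.2) imply
$$\|Z-\mu tR^2\|_2\prec\delta^{1/2}\|Z\|_2+\sqrt n\|\Delta\|,$$
$$|\mu-\mu t\,\tau(L^2)|\prec n^{-1/2}\|Z-\mu tR^2\|_2+\|\Delta\|.$$
On $[t,2t]$ the function $u\mapsto\tau G_u(Q_0)$ equals $i+O(\delta)$ and has second derivative $O(t^{-2})$. Hence $t\,\tau(L^2)=O(\delta^{1/2})$. We conclude that $|\mu|+n^{-1/2}\|Z\|_2\prec\|\Delta\|$.

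*Stability in operator norm.* We have $X=\mathcal LX+S[R\Delta R]$, where $\mathcal LX=tS[LXL]$. Moreover $\|S[R\Delta R]\|_\omega\prec\|\Delta\|$. Since
$$tL\omega^{-2}L^*\le J_t(Q_0)+(t/t')|L|,$$
Cauchy-Schwarz and (H1) show that $\mathcal L$ has norm at most $1+1/N$ for $\|\cdot\|_\omega$.

Split $\mathcal L=\mathcal L_0+\mathcal L_1$, with $\mathcal L_0X=tS_0[LXL]$. Then $\|\mathcal L_0X\|_\omega\le Cn^{-1/2}\|Z\|_2$. By (3.5), $\mathcal L_1$ contracts $\|Z\|_2$ by a factor of at least 2. For $r=CN$, the identity
$$\mathcal L^r=\sum_{i<r}\mathcal L^i\mathcal L_0\mathcal L_1^{r-1-i}+\mathcal L_1^r$$
therefore gives $\|\mathcal L^rX\|_\omega\prec\|\Delta\|$. Iterating the equation for $X$ a total of $r$ times proves (5.3).

By continuity in $y$, starting from $X=0$ at $y=\eta$, we obtain $\|X\|_\omega+|\mu|\prec B^{-1/8}$ on the whole interval. By (5.1), (3.6) and $\omega_{By}\le\omega_{B\eta}$, the left side of (H1) increases by at most $N^CB^{-1/8}\le\delta/N$. This extends (H1).

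### 5.2 The covariance

Take $t'=b\eta$ and $F=(D\gamma)^{-1/2}\mathcal C^{1/2}$. Then $\|\Theta\|\prec1$. Both partial traces of $\Theta$ have norm
$$\|R_\eta S[R_\eta^2]R_\eta\|/D\gamma\prec(D\eta\gamma)^{-1}\le(D\eta)^{1/2}.$$
So $F$ is thin. It annihilates every matrix that commutes with $\Gamma$.

Put $\Phi(y,y')=F(J_y\otimes J_{y'})F^*$, which has norm $\prec1$. There are two cases.

- If $y'\le b^{1/4}\eta$, take $t=b^{1/2}\eta$. The map $F\mathcal R_t(Q_0)$ has norm $\prec1$ and annihilates $\mathcal V$. The middle term of (4.5) therefore contributes $O_\prec(s)$. So $\mathbb E_W\Phi$ is independent of $y$ up to $O_\prec(b^{-1/4})$.
- If $y'>b^{1/4}\eta$, take $t=b^{1/8}\eta$. The resolvent identity lets us replace $J_{y'}(Q)$ by $J_{y'}(Q_0)$, at a cost $O_\prec(\sqrt{t/y'})$. By (4.4) with $r=1$, $\mathbb E_W\Phi$ is independent of $y$ up to $O_\prec(b^{-1/16})$.

In both cases Lemma 4 gives $\|\Phi(y,y')-\Phi(\eta,y')\|\prec b^{-1/16}$. Applying this to each argument extends (H2).

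### 5.3 The contraction of $\lambda$

Keep $t'=b\eta$. Let $\mathcal K',\Pi',\mathcal R'$ denote our objects for $Q'$ at scale $t'$. Put
$$\lambda'=2(t'^{1/8}+\gamma^{1/4}),\qquad F=(|\mathcal K'|/\lambda'+\Pi')^{1/2}\mathcal R'^{-1}.$$

We first check that $F$ is thin. Write $\tilde S_{t'}(Q')=\sum\tilde A_I\otimes\tilde A_I$. Either partial trace of its square is $\sum_{I,K}\mathrm{Tr}(\tilde A_I\tilde A_K)\tilde A_I\tilde A_K$, which has norm $\prec Dt'\gamma$ by Lemma 3. The rank-one terms of (3.5) and $\Pi'$ contribute $O_\prec(1/Dt')$. Using (3.6), we find $\|\Theta\|\prec b^2$ and $\|\mathrm{Tr}_j\Theta^2\|\prec b^CD\eta\,\gamma^{1/2}$.

Let $\Phi=F(\hat J_y\otimes\hat J_y)F^*$, so that $\|\Phi\|\prec b^2$. For $t=b^{1-a}\eta$ we have $\|F\mathcal R_t(Q_0)\|^2\prec b^{2a}$. By (4.6), $\mathbb E_W\Phi$ has norm $\prec b^{1+a}$ and third largest eigenvalue $\prec b^{2a}$.

With $a=1/100$, a bounded number of applications of Lemma 4 gives $\|\Phi\|\prec b^{1.01}$. With $a=1/3$, one more application bounds the third eigenvalue of $\Phi$ by $O_\prec(b^{0.85})$. The singular values of $\mathcal A=F\mathcal R_y$ therefore satisfy
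$$s_1\prec b^{0.505},\qquad s_3\prec b^{0.425}.$$

The component $\Pi'\mathcal AX$ records $\mathrm{Tr}\,R_y^2X$ and $\mathrm{Tr}\,\Gamma R_y^2X$, divided by $\|R_{t'}^2(Q')\|_2$. It vanishes on $\mathcal V_y^\perp$, and on $\mathcal V_y$ it multiplies norms by a factor $\asymp b^{1/2}$.

Let $X\in\mathcal V_y^\perp$ be a unit vector. By the min-max principle, some unit vector $v+cX$ with $v\in\mathcal V_y$ satisfies $\|\mathcal A(v+cX)\|_2\le s_3$. Its $\Pi'$ component shows that $\|v\|_2\prec b^{-0.075}$. Hence $|c|\ge1/2$ and $\|\mathcal AX\|_2\prec b^{0.43}$.

For $X,X'\in\mathcal V_y^\perp$, the vectors $\mathcal R'^{-1}\mathcal R_yX$ and $\mathcal R'^{-1}\mathcal R_yX'$ lie in the kernel of $\Pi'$. So
$$\langle X',\tilde S_yX\rangle=\frac y{t'}\,\langle\mathcal R'^{-1}\mathcal R_yX',\ \mathcal K'\mathcal R'^{-1}\mathcal R_yX\rangle.$$
It follows that $\lambda(y)\prec b^{-1}\lambda'b^{0.86}=b^{-0.14}\lambda'$. Since $0.14>1/8$, this extends (H3) and completes the proof of Proposition 2. ∎

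## 6 The lowest levels

From now on the exceptional probability in $\prec$ is at most $e^{-N^3}$. Put $w=e^{20\ell}/D$.

### 6.1 The noise becomes isotropic

The operators $S-aS_V$ and $\mathcal C-a\mathcal C_V$ are two readings of one tensor with four legs,
$$\mathbf K_a=\sum_IA_I\otimes A_I-a\,\mathbb E\,V\otimes V .$$
Define $h_y=\inf_{a\in\mathbb R}y\|R_y^{\otimes4}\mathbf K_a\|_2$.

Let $a_y$ solve $\langle J_y,(S-aS_V)J_y\rangle=0$. By (3.5), $a_y=1+O_\prec(\delta^{1/2})$. Since $y\|\mathcal R_y\mathcal C_V\mathcal R_y\|_2=O(1)$, the choice $a=a_y$ attains $h_y$ up to a constant factor.

**Lemma 6.** *With probability tending to one, $h_w\le e^{-q/14}$.*

*Proof.* Use (3.3) with $t=by$, and take $a=a_t(Q_0)$. We claim that $R_t(Q_0)^{\otimes4}\mathbf K_a$ is annihilated by $\Pi^{(4)}$. One pairing gives traces of odd matrices against even ones, which vanish. The other two give $\langle v,(S-aS_V)v'\rangle$ with $v,v'\in\{J_t,\Gamma J_t\}$. The diagonal entries vanish by the choice of $a$. The mixed entries equal their own negatives, by cyclicity of the trace.

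By (4.6) and scaling,
$$\mathbb Eh_y^2\le N^Cb^{-1}\,\mathbb Eh_{by}^2+e^{-N^2}.$$
Start at $y_1=b^iw$ with $e^{q/3}/b\le Dy_1\le e^{q/3}$. There (3.4) gives
$$h_{y_1}^2\le y_1^2\,\|\mathcal R_{y_1}\mathcal C\mathcal R_{y_1}\|\;\mathrm{Tr}\,\mathcal R_{y_1}\mathcal C\mathcal R_{y_1}\prec\gamma(y_1)(Dy_1)^2\le2e^{q/6}.$$
Iteration yields $\mathbb Eh_w^2\le e^{-q/6+20\ell+o(q)}$. Markov's inequality finishes the proof. ∎

### 6.2 Proof of Theorem 1

Write $Q=Q_0+\sqrt tW$ with $t=e^\ell/D$. All resolvents and weights below refer to $Q_0$. Put
$$R=R_t,\qquad P=\mathbf 1(|Q_0|\le w),\qquad Y=(1-P)Q_0^{-1},\qquad a=a_w .$$
By (H1) at the scales $w$ and $w/10$, the rank of $P$ is $\asymp Dw$. The projection $P$ commutes with $T$ and $\Gamma$, and $\mathrm{Tr}\,\Gamma P=0$. Its rank is a multiple of $2\sqrt\beta$. Hence $PVP$ is a smaller Gaussian ensemble of the same class.

For $|z|\le t$, we have $\|R_w(\sqrt tW-z)R_w\|\prec\sqrt{t/w}$. The block of $Q-z$ on the range of $1-P$ is therefore invertible, with inverse $Y+R_wO_\prec(\sqrt{t/w})R_w$. Since $\|PWR_w\|\prec1$, the Schur complement on the range of $P$ is
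$$PQ_0P-z+\sqrt t\,PWP-t\,PWYWP+O_\prec(t\sqrt{t/w}). \tag{6.1}$$
We simplify it in three steps.

*The linear term.* Given $Q_0$, the covariances of $PWP$ and $\sqrt aPVP$ differ by $O(wh_w)$ in Hilbert-Schmidt norm. They thus differ by $O(Dw^2h_w)$ in trace norm. Generate both matrices from one standard Gaussian vector. Then
$$\mathbb E\big[\|PWP-\sqrt aPVP\|_2^2\,\big|\,Q_0\big]\le CDw^2h_w.$$
By Lemma 6, the replacement changes (6.1) by at most $te^{-6\ell}$, with probability tending to one.

*Fluctuations of the quadratic term.* Its mean is $\bar Z=tPS[Y]P$. Wick's formula gives
$$\mathbb E_W\|R(tPWYWP-\bar Z)R\|_2^2\le Ct^2\|R_wS[PR^2]R_w\|_2^2 .$$
The matrix $R_w^{-1}PR^2R_w^{-1}$ has Hilbert-Schmidt norm $O(w\sqrt{D/t})$ and trace norm $\prec wD$. By the first part of (3.5) and by (H3), the right side is
$$\prec Dt\,\big(\lambda(w)^2+t/w\big)\le e^{-13\ell}.$$

*The mean of the quadratic term.* With $y=w/B$, write
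$$Y=\operatorname{Re}G_y-P\operatorname{Re}G_y+O(B^{-2})|G_w|.$$
Apply $PS[\,\cdot\,]P$. The first term gives $O(\delta)$ by (H1), and the last gives $O_\prec(B^{-2})$ by (3.4). In the middle term we replace $S$ by $aS_V$, at a cost $O(wh_w\sqrt{D/y})$. What remains is $O(1/Dy)$, because $S_0$ annihilates odd matrices. Hence $\|\bar Z\|\le N^C\delta t$ with probability tending to one.

Now set
$$X_0=PQ_0P-\bar Z\in P\mathfrak pP,\qquad X=X_0+\sqrt{at}\,PVP .$$
We have shown that (6.1) equals $X-z+\Delta(z)$, where $\Delta$ is analytic and $\|R\Delta(z)R\|\le e^{-5\ell}$.

By (H1) and the bound on $\bar Z$,
$$D^{-1}\mathrm{Tr}\,J_y(X_0)=1+O(N^C\delta)\qquad(t/10\le y\le10t).$$
Lemma 9 in Appendix B therefore applies, conditionally on $Q_0$. After multiplication by $D/\sqrt\beta$, the smallest distinct positive eigenvalues of $X$ converge to $\xi_1,\xi_2,\dots$.

It remains to pass from $X$ to $Q$. Fix $s>0$ that is almost surely not one of the $\xi_j$. With probability tending to one, the circle $|z|=s\sqrt\beta/D$ stays at distance at least $e^{-\ell}/D$ from the spectrum of $X$. By (3.7), $|G_t(X)|\le N^CR^2$ on the range of $P$. So on this circle
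$$\|R^{-1}(X-z)^{-1}R^{-1}\|\le N^Ce^{2\ell}.$$
Consequently $X-z+\theta\Delta(z)$ is invertible there for all $0\le\theta\le1$. The argument principle shows that $Q$ and $X$ have the same number of eigenvalues inside the circle. This holds simultaneously for any finite set of such $s$, and Theorem 1 follows. ∎

## 7 Conclusion and outlook

For even $N$, Gaussian couplings and $\min(q,N-q)\ge\sqrt N\log^2N$, the lowest levels of the $\mathcal N=1$ model follow the Wishart-Laguerre law of their symmetry class, with no fitted scale.

The threshold has a direct meaning in the proof. About $N/q$ applications of the noise spread a state over the spectral window. The roughly $e^q$ couplings can pay for about $q$ applications. The two numbers meet at $q\approx\sqrt N$, where the semicircle law also ends.

For smaller $q$, including the cubic model, the same hard-edge laws are expected with a different energy scale. We have not proved this, and we have not treated levels in the bulk. The double-scaled regime is the natural next case.

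## A Two Gaussian inequalities

For $d_1\times d_2$ matrices $Z_i$ and independent standard Gaussians $g_i$, we use the bound [15]
$$\mathbb P\Big(\big\|\sum g_iZ_i\big\|\ge u\sigma\Big)\le(d_1+d_2)e^{-u^2/2},\qquad\sigma^2=\max\Big(\big\|\sum Z_i^*Z_i\big\|,\big\|\sum Z_iZ_i^*\big\|\Big). \tag{A.1}$$
The iteration in the next lemma goes back to Haagerup and Pisier [16].

**Lemma 7.** *Let $Z$ be a matrix of size at most $e^{CN}$, multilinear in $l\le N$ independent standard Gaussian vectors in $\mathbb R^M$. For $\mathcal I\subset[l]$, let $\mathbb E_{\mathcal I}$ average over the vectors indexed by $\mathcal I$. Outside probability $e^{-N^5}$,*
$$\|Z\|^2\le N^{6l}\max_{|\mathcal I|\ge l/2}\mathbb E\big(\|\mathbb E_{\mathcal I}Z^*Z\|+\|\mathbb E_{\mathcal I}ZZ^*\|\big).$$

*Proof.* The two terms defining $\sigma$ are the norms of the column and the row formed from the $Z_i$. Apply (A.1) with $u=N^3$ to one vector after another. This bounds $\|Z\|$ by $N^{3l}$ times the largest norm of a block matrix of coefficients, in which the indices in some set $\mathcal I$ label rows and the others label columns. By Jensen's inequality, the square of that norm is at most $\mathbb E\|\mathbb E_{\mathcal I}Z^*Z\|$. It is also at most $\mathbb E\|\mathbb E_{\mathcal I^c}ZZ^*\|$. Use the larger of the two index sets. ∎

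The next proof uses a higher-order form of the Maurey-Pisier rotation argument [17].

**Lemma 8.** *Let $\Phi(g)$ be a smooth matrix function of a standard Gaussian vector, possibly depending on independent data. Assume that it and its derivatives obey the growth bound of Section 3.1. Let $2\le k\le N$, and suppose*
$$\|\Phi(g)\|\prec x,\qquad \|\nabla^k\Phi(g)[h_1,\dots,h_k]\|\prec\epsilon,$$
*where the $h_i$ are independent copies of $g$, $\epsilon\ge e^{-N^2}$ and $C^k\epsilon\le x$. If $\tilde g$ is a copy of $g$ with correlation $1-\theta$, then*
$$\|\Phi(g)-\Phi(\tilde g)\|\prec x\sqrt\theta+C^k\epsilon .$$

*Proof.* Let $g'$ be an independent copy of $g$. Put $g_u=ug+\sqrt{1-u^2}g'$ and $h=\sqrt{1-u^2}g-ug'$. These are independent standard Gaussians. Write $h=k^{-1/2}\sum h_i$, with the $h_i$ independent of each other and of $g_u$. The function $f(u)=\mathbb E[\Phi(g_u)|g]$ satisfies
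$$f^{(k)}(u)=\Big(\frac k{1-u^2}\Big)^{k/2}\,\mathbb E\big[\nabla^k\Phi(g_u)[h_1,\dots,h_k]\,\big|\,g\big].$$
This identity is checked on exponentials, using that $k^{k/2}\mathbb E[h_1\otimes\dots\otimes h_k|h]$ is the $k$-th Wick power of $h$.

Taylor's formula from $u=0$ to $u=1$ gives $\Phi(g)=\Phi_{<k}(g)+O_\prec(C^k\epsilon)$. Here $\Phi_{<k}$ is a polynomial in $g$ of degree less than $k$.

The function $\varphi\mapsto\Phi_{<k}(g\cos\varphi+g'\sin\varphi)$ is thus a trigonometric polynomial of degree less than $k$. It is $\prec x$ on a grid of $20k$ points. By Bernstein's inequality it is $\prec x$ everywhere, and its derivative is $\prec kx$. Take $\cos\varphi=1-\theta$. ∎

In Lemma 4, resampling $W$ corresponds to $\theta=t/t'$.

## B Relaxation of the eigenvalue distribution

Let $X_0$ evolve by Brownian motion in $P\mathfrak pP$, with increment $PVP$ per unit time. Multiply both eigenvalues and time by $D/\sqrt\beta$. The $n$ positive eigenvalues, listed without their forced multiplicity, then solve the radial equation
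$$dx_i=\sqrt{2/\beta}\,dB_i+\Big(\frac\alpha{\beta x_i}+\sum_{j\ne i}\frac{2x_i}{x_i^2-x_j^2}\Big)ds, \tag{B.1}$$
with reflection at zero when $\alpha=0$. The drift comes from a convex potential, so there is a unique strong solution from every starting point [18]. Started from zero, the process has law (2.1) at time $2n$. Put
$$m_s(z)=\sum_{i,\pm}\frac1{\pm x_i(s)-z}.$$

In this appendix $T$ denotes a time. In Section 6.2 it is $T=aDt/\sqrt\beta$, and there $n\asymp e^{20\ell}$.

**Lemma 9.** *Suppose $T\ge e^{\sqrt N}$ and $T^2\le n\le e^N$. Suppose $|m_0(iy)-i|\le\epsilon$ for $T/4\le y\le4T$, where $\epsilon\to0$ faster than every power of $N$. Then $(x_1(T),\dots,x_r(T))\Rightarrow(\xi_1,\dots,\xi_r)$ for every fixed $r$.*

Che and Lopatto [10] proved short-time relaxation for real and complex singular values. We need all four classes. The proof below uses random characteristics [19] and a coupling observable in the spirit of [20].

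*Proof. Step 1: a local law.* By Itô's formula, $m_s(z)$ has drift
$$m\,\partial_zm+O\big(\operatorname{Im}m/(\operatorname{Im}z)^2\big).$$
Its quadratic variation has rate $O(\operatorname{Im}m/(\operatorname{Im}z)^3)$. Along the characteristics $\dot z_s=-m_s(z_s)$, the main drift cancels. Using $\operatorname{Im}z_s$ as the variable of integration, we get
$$|m_s(z_s)-m_0(z_0)|\le N^2/\operatorname{Im}z_s\qquad\text{while }\operatorname{Im}z_s\ge1,$$
outside probability $e^{-N^2}$. The flow has Lipschitz constant at most $\operatorname{Im}z_0/\operatorname{Im}z_s$. A net therefore makes this estimate uniform in $|z_0|\le e^{2N}$.

By Harnack's inequality and the two-constants theorem, $|m_0-i|\le\epsilon^c$ on the box $|\operatorname{Re}z|\le T$, $T/4\le\operatorname{Im}z\le3T$. Characteristics from this box satisfy $z_s=z_0-is+o(T)$ as long as $\operatorname{Im}z_s\ge N^5$. Continuity of the backward flow then gives, with $\epsilon'=\epsilon^c+T^{-1/4}$,
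$$|m_s(z)-i|\le\epsilon'+\frac{N^2}{\operatorname{Im}z}\qquad\big(T/2\le s\le T,\ |\operatorname{Re}z|\le T/2,\ N^5\le\operatorname{Im}z\le T\big). \tag{B.2}$$

Let $x'$ solve (B.1), started from zero at time $T-2n$. Then $x'(T)$ has law (2.1). The same argument proves (B.2) for $x'$, using the initial transform $-2n/z$ on the disc $|z-2ni|\le10T$.

*Step 2: a monotone coupling.* Put $T_1=(1-\epsilon')T$. Integrate (B.2) along $\operatorname{Im}z=\sqrt T$. At time $T_1$, both systems have
$$E/\pi+O(\epsilon'E+N\sqrt T) \tag{B.3}$$
points in $[0,E]$, for every $E\le T/4$.

Start a third solution from $\hat x_i(T_1)=\max(x_i(T_1),x_i'(T_1))$. After $T_1$, drive all three by the same Brownian motions. The drift of $x_i$ increases in each $x_j$ with $j\ne i$, so the maximum principle gives $\hat x\ge x$ and $\hat x\ge x'$.

Let $\varphi(x)=2y/(x^2+y^2)$, and define
$$u(y)=\sum_i\varphi(x_i),\qquad f(y)=\sum_i\big(\varphi(x_i)-\varphi(\hat x_i)\big).$$
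The function $f$ is the integral of $|\varphi'|$ against a nonnegative difference of counting functions. Hence $f\ge0$ and $|\partial_yf|\le Cf/y$.

Itô's formula gives $u$ the drift $u\,\partial_yu$, plus multiples of $\sum\varphi''(x_i)$ and $\sum\varphi'(x_i)/x_i$. The derivatives of $\varphi''$ and $\varphi'/x$ are $O(|\varphi'|/y^2)$. Along $y_s=2N^5+T-s$, the drift of $f$ is therefore
$$(u-1)\partial_yf+f\,\partial_yu-f\,\partial_yf+O(f/y^2)\le C(N^{-3}+f)\,f/y,$$
where we used (B.2) and Cauchy's estimate.

At time $T_1$, (B.3) gives $f\le CN\epsilon'$. The points beyond $T/4$ are controlled here by $u(T)=O(1)$. Stop when $f>N^{-2}$ or (B.2) fails. The stopped process, multiplied by a deterministic factor $1+O(1/N)$, is a nonnegative supermartingale. So at time $T$ we have $f(2N^5)\le\sqrt{\epsilon'}$ with probability tending to one.

By (B.2), $x_r(T)\le CN^5$. Every summand of $f$ is nonnegative, so for $i\le r$
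$$0\le\hat x_i(T)^2-x_i(T)^2\le CN^{15}\sqrt{\epsilon'}\to0 .$$
The same holds with $x'$ in place of $x$. Hence $x_i(T)-x_i'(T)\to0$ in probability, which proves the lemma. ∎
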